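# On Pruning Wide Neural Networks After Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly pruning a wide ReLU network before training leaves its neural tangent kernel (NTK), and hence its kernel predictor, unchanged. We ask what happens when the two operations are exchanged. The first main result gives the infinite-width limit of a deep network that is trained to interpolation and then pruned once, at random or by magnitude, in every layer but the first. Pruning acts as a low-pass filter, which depends on the rule only through the share $\varepsilon$ of squared weight mass removed. The second main result determines the excess risk. For $n$ noisy samples on the sphere $\mathbb S^p$, $p\ge2$, it has exact order
$$\eta^2+\varepsilon+\frac1{1+n\varepsilon^{p/2}},$$
where $\eta$ is the relative learning rate of the input layer. If that layer is frozen, pruning without retraining turns an inconsistent interpolant into an estimator with the minimax rate $n^{-2/(p+2)}$ over $H^1$. If all layers are trained, pruning multiplies the excess risk by a factor of order $L^{-4}$ at depth $L$.

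## 1 INTRODUCTION

Can deleting weights from a trained network make it more accurate? Pruning after training is a standard method of compression (LeCun et al., 1990; Han et al., 2015), and it does not damage all predictions equally. Atypical examples suffer most (Hooker et al., 2019), and under label noise, pruning with retraining can lower the test error (Jin et al., 2022).

Yang and Wang (2023) studied a ReLU network whose weights, apart from the input layer, are randomly pruned at initialization. They proved that after rescaling it has the same limiting NTK as the dense network, and suggested looking to feature learning for gains in generalization. The kernel predictor is indeed unchanged, and in fixed dimension it is inconsistent under label noise (Haas et al., 2023).

Equal kernels, however, do not imply equal features. The gradients of the two networks have the same limiting Gram matrix but point in different directions. This matters when an update computed for one network is used in the other, which leads to our question:

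> *What does a wide network compute if it is trained first and the same mask is applied afterwards?*

The order of the two operations turns out to decide whether label noise survives. Our contributions are as follows.

- **Asymptotic limit.** Theorem 3.1 expresses the trained and then pruned network through a cross tangent kernel. It also covers magnitude pruning, where the mask depends on the trained weights.
- **Sharp risk bound.** Theorem 3.2 gives matching upper and lower bounds on the excess risk. It also identifies, with exact constants, the part of the error that survives pruning. This part comes from training the input layer.

### 1.1 Related Work

**Pruning Wide Networks.** Pham et al. (2025) extend the NTK analysis of pruning at initialization to masks with a graphon limit. El Cheairi et al. (2025) prove compression guarantees for wide networks after training. Koyuncu (2026) computes the covariance between an *untrained* wide network and its magnitude-pruned copy. That is the kernel $\Sigma_\rho$ below. We need its tangent counterpart and its effect on a trained network.

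**Pruning and Generalization.** Benefits of compression have been derived for linear and random feature models (Bu et al., 2019; Chang et al., 2021), for two-layer networks pruned at initialization (Yang et al., 2023), and for rank truncation of quadratic networks (Girardin et al., 2026). Kohler et al. (2026) obtain minimax rates, up to logarithms, for an estimator that combines gradient descent with pruning. To our knowledge, no earlier result shows that weight pruning alone makes an inconsistent deep interpolant consistent, or determines its risk as a function of the amount pruned.

**Neural Tangent Kernels.** We use the NTK of Jacot et al. (2018) and the perturbation method of Allen-Zhu et al. (2019) and Lee et al. (2019). Reading eigenvalues from the endpoint behavior of the kernel is due to Bietti and Bach (2021). Kernel interpolation in fixed dimension is studied by Rakhlin and Zhai (2019), Mallinar et al. (2022), Haas et al. (2023) and Barzilai and Shamir (2024). Haas et al. restore consistency by changing the activation. We keep the ReLU and act only after training.

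## 2 PRELIMINARIES

**Notations.** The sphere $\mathbb S^p\subset\mathbb R^{p+1}$, $p\ge2$, carries the uniform probability measure. The norm $\|\cdot\|$ is Euclidean for vectors and $L^2$ for functions. The spherical harmonics of degree $\ell$ form a space of dimension $N_\ell\asymp(1+\ell)^{p-1}$, with projection $\Pi_\ell$, and $\|f\|_{H^s}^2=\sum_\ell(1+\ell)^{2s}\|\Pi_\ell f\|^2$. A kernel $u$ that depends only on the angle $\vartheta$ between its arguments acts on this space by the scalar $\hat u(\ell)=\int u\,P_\ell$. Here $P_\ell$ is the Gegenbauer polynomial, with $|P_\ell|\le P_\ell(1)=1$.

### 2.1 Problem Formulation

**Network.** There are $L\ge2$ hidden layers of width $d$. With $\sigma$ the ReLU,
$$g^{(0)}=x,\qquad f^{(h)}=W^{(h)}g^{(h-1)},\qquad g^{(h)}=\sqrt{2/d}\,\sigma(f^{(h)}).$$
The output is $f(\theta,x)=f^{(L+1)}\in\mathbb R$. The initial weights $\theta_0$ are i.i.d. $\mathcal N(0,1)$. Backpropagation gives $\nabla_hf=b^{(h)}(g^{(h-1)})^\top$, where $b^{(L+1)}=1$ and
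$$u^{(h)}=\sqrt{2/d}\,(W^{(h+1)})^\top b^{(h+1)},\qquad b^{(h)}=D^{(h)}u^{(h)},\qquad D^{(h)}=\operatorname{diag}(\mathbb I\{f^{(h)}>0\}).$$

**Training.** Given distinct inputs $X=(x_1,\dots,x_n)$ and labels $y$, we run
$$W^{(h)}_{k+1}=W^{(h)}_k+\zeta\eta_h\sum_{a=1}^n r_{k,a}\nabla_hf(\theta_k,x_a),\qquad r_{k,a}=y_a-f(\theta_k,x_a).$$
The step size $0<\zeta\le 1/(2n(L+1))$ is fixed, $\eta_1=\eta\in[0,1]$, and $\eta_h=1$ for $h\ge2$. The limit of the iterates is $\theta_\infty$.

**Pruning.** The map $\psi$ leaves $W^{(1)}$ alone, as in Yang and Wang (2023). Every other weight is either deleted or divided by $\rho$.

- *Random pruning* deletes each weight with probability $1-\alpha$, using one independent mask.
- *Magnitude pruning* deletes the weights with $|w|\le t$, for a fixed $t$.

For $w\sim\mathcal N(0,1)$, set $\varepsilon=\mathbb E[w^2\,\mathbb I\{w\text{ is deleted}\}]$ and $\rho=\sqrt{1-\varepsilon}$. Then
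$$\mathbb E\psi(w)=0,\qquad \mathbb E\psi(w)^2=1,\qquad \mathbb E[w\psi(w)]=\rho.\tag{1}$$
We assume $\varepsilon\le1/2$. Deleting a fraction $P$ of the weights gives $\varepsilon=P$ for random pruning, and $\varepsilon\sim\pi P^3/6$ as $P\to0$ for magnitude pruning.

**Kernels.** For standard Gaussians $U,V$ with correlation $\cos\vartheta$, Cho and Saul (2009) give
$$\kappa_0(\cos\vartheta):=2\,\mathbb P(U,V>0)=1-\frac\vartheta\pi,\qquad \kappa_1(\cos\vartheta):=2\,\mathbb E\sigma(U)\sigma(V)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi}.$$
Let $z_1=x^\top x'$ and $z_{h+1}=\rho\,\kappa_1(z_h)$, and define
$$\Sigma_\rho=z_{L+1},\qquad \Theta_\rho=\sum_{k=1}^{L+1}\eta_kz_k\prod_{h=k}^L\rho\,\kappa_0(z_h).\tag{2}$$
Then $\Sigma:=\Sigma_1$ and $\Theta:=\Theta_1$ are the usual covariance kernel and NTK. Let $G,\tilde G$ be jointly Gaussian centered fields, each with covariance $\Sigma$, with cross-covariance $\Sigma_\rho$, and independent of the data.

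## 3 MAIN RESULTS

**Asymptotic Limit.** We first fix the data and let the width grow.

**Theorem 3.1 (The limit of a network pruned after training).** *For either pruning rule, gradient descent converges with probability tending to one as $d\to\infty$. The pair $\big(f(\theta_\infty,\cdot),f(\psi(\theta_\infty),\cdot)\big)$ converges in finite-dimensional distributions to*
$$F=G+\Theta(\cdot,X)\Theta(X,X)^{-1}(y-G(X)),$$
$$\tilde F=\tilde G+\Theta_\rho(\cdot,X)\Theta(X,X)^{-1}(y-G(X)).$$

**The Risk.** Now let the $x_i$ be i.i.d. uniform and $y_i=f^*(x_i)+\xi_i$, with $f^*\in H^1$. The $\xi_i$ are i.i.d., centered and independent of $X$, with variance $\sigma_\xi^2\in(0,\infty)$. Write $R(\tilde F)=\mathbb E\|\tilde F-f^*\|^2$. By Theorem 3.1 and dominated convergence, for a fresh uniform point $x$,
$$R(\tilde F)=\lim_{T\to\infty}\lim_{d\to\infty}\mathbb E\min\{T,\,(f(\psi(\theta_\infty),x)-f^*(x))^2\},$$
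whatever output is assigned when training fails to converge.

Let $B=\prod_{h=2}^L\kappa_0(z_h)$, evaluated at $z_1=-1$ and $\rho=1$. Then $z_2=0$, so $0<B\le1/2$. Put
$$q_\pm=\frac{\eta(1\pm B)}{\eta L+L(L-1)/2\pm\eta B},$$
and let $Q$ multiply even functions by $q_+$ and odd functions by $q_-$.

**Theorem 3.2 (The risk of a network pruned after training).** *There is $n_0$ such that for all $n\ge n_0$, $\varepsilon\in[0,1/2]$ and $\eta\in[0,1]$,*
$$\mathbb E\big\|(\tilde F-f^*)-Q(F-f^*)\big\|^2\lesssim\varepsilon+\frac1{1+n\varepsilon^{p/2}},\tag{3}$$
$$R(\tilde F)\asymp\eta^2+\varepsilon+\frac1{1+n\varepsilon^{p/2}}.\tag{4}$$
*The constants depend only on $p$, $L$, $\sigma_\xi$ and an upper bound on $\|f^*\|_{H^1}$.*

Taking $\varepsilon=0$ gives $R(F)\asymp1$. The next two statements follow from (4) and (3), respectively.

**Corollary 3.3 (Frozen input layer).** *Let $\eta=0$. Then $R(\tilde F)\to0$ if and only if $n^{-2/p}\ll\varepsilon\ll1$. The choice $\varepsilon\asymp n^{-2/(p+2)}$ gives $R(\tilde F)\asymp n^{-2/(p+2)}$.*

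This rate is minimax over balls of $H^1$. Under Gaussian noise, no estimator does better even over a Lipschitz ball (Stone, 1982). For magnitude pruning, the optimal deleted fraction has order $n^{-2/(3p+6)}$.

**Corollary 3.4 (All layers trained).** *Let $\eta=1$ and $n^{-2/p}\ll\varepsilon\ll1$. Then*
$$q_-^2-o(1)\le\frac{R(\tilde F)}{R(F)}\le q_+^2+o(1),\qquad \frac1{L^2+L-1}\le q_-\le q_+\le\frac3{L^2+L+1}.$$

**Remark 3.5.** Omitting the rescaling multiplies the output by $\rho^L=1-O(\varepsilon)$. Both corollaries therefore also hold for plain deletion.

## 4 THE ASYMPTOTIC LIMIT

Theorem 3.1 rests on two statements, proved in Appendix A. Define
$$H(x,x')=\sum_h\eta_h\langle\nabla_hf(\theta_0,x),\nabla_hf(\theta_0,x')\rangle,$$
$$\tilde H(x,x')=\sum_h\eta_h\rho_h\langle\nabla_hf(\psi(\theta_0),x),\nabla_hf(\theta_0,x')\rangle,$$
where $\rho_1=1$ and $\rho_h=\rho$ for $h\ge2$. Here $\nabla_hf(\psi(\theta_0),x)$ is the full gradient, evaluated at the pruned weights.

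**Lemma 4.1.** *As $d\to\infty$, $H\to\Theta$ and $\tilde H\to\Theta_\rho$ pointwise in probability. Also, $(f(\theta_0,\cdot),f(\psi(\theta_0),\cdot))\to(G,\tilde G)$ in finite-dimensional distributions.*

**Proposition 4.2.** *Training converges with probability tending to one. With $\beta=H(X,X)^{-1}(y-f(\theta_0,X))$, for each fixed $x$,*
$$f(\psi(\theta_\infty),x)=f(\psi(\theta_0),x)+\tilde H(x,X)\beta+o_{\mathbb P}(1).$$

Apply the proposition to the given rule and to the rule that deletes nothing. Lemma 4.1 and Slutsky's theorem then give Theorem 3.1.

The main difficulty is magnitude pruning. Training moves about $d$ weights of each square layer across the threshold, and together they change the output at leading order. We handle them by resampling a small part of the initialization. This barely changes the update, but it decouples the update from the threshold crossings.

## 5 THE RISK BOUND

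### 5.1 Analyzing the Filter

Near the diagonal, Appendix B shows that
$$\Theta_\rho=L+\eta-\frac1\pi\sum_{h=1}^L(\eta+h-1)\sqrt{\vartheta^2+(h-1)\varepsilon}+O(\vartheta^2+\varepsilon).$$
Without pruning, every layer contributes a kink at $\vartheta=0$. Pruning rounds off all of them except the first.

Let $\lambda_\ell=\hat\Theta(\ell)$ and $\mu_\ell=\hat\Theta_\rho(\ell)/\lambda_\ell$. Let $q_\ell$ be $q_+$ for even $\ell$ and $q_-$ for odd $\ell$.

**Proposition 5.1.** *Uniformly in $\ell,\varepsilon,\eta$, we have $\lambda_\ell\asymp(1+\ell)^{-p-1}$, $0\le\mu_\ell\le1$, and*
$$1-\mu_\ell\lesssim\sqrt\varepsilon\,(1+\ell),\qquad|\mu_\ell-q_\ell|\lesssim\sqrt\varepsilon+(1+\sqrt\varepsilon\,\ell)^{-p}.$$
*Moreover, $\mathbb E\|G\|_{H^1}^2\lesssim1$, $\ \mathbb E\|\tilde G-G\|^2\le2L\varepsilon$, and $\mathbb E\|\tilde G-\mathbb E[\tilde G\mid G]\|^2\ge\varepsilon$.*

### 5.2 Analyzing the Interpolated Noise

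Let $Iv=\Theta(\cdot,X)\Theta(X,X)^{-1}v$, and write $If$ for $I(f(X))$. The next result, proved in Appendix C, says that interpolated noise is spread evenly over about $n$ harmonics.

**Proposition 5.2.** *For $n\ge n_0$:*

1. *$\mathbb E\langle I\xi,\varphi\rangle^2\lesssim1/n$ for every unit $\varphi\in L^2$.*
2. *$\mathbb E\langle I\xi,Y\rangle^2\gtrsim1/n$ for every unit harmonic $Y$ of degree $\ell$ with $1+\ell\le cn^{1/p}$.*
3. *$\mathbb E\|I\xi\|^2\asymp1$.*
4. *$\mathbb E\|f-If\|^2\lesssim n^{-2/p}(\log n)^2\|f\|_{H^1}^2$ for every $f\in H^1$.*

### 5.3 Proof of Theorem 3.2

Let $\Psi$ be the right side of (3), and note that $\Psi\gtrsim n^{-2/(p+2)}$. We have
$$F-f^*=I\xi+e,\qquad e=(G-f^*)-I(G-f^*).$$
Propositions 5.1 and 5.2 give $\mathbb E\|e\|^2\lesssim n^{-2/p}(\log n)^2\lesssim\Psi$ and $R(F)\asymp1$.

Let $M=\sum_\ell\mu_\ell\Pi_\ell$. It maps $\Theta(\cdot,x_i)$ to $\Theta_\rho(\cdot,x_i)$, so $\tilde F-\tilde G=M(F-G)$. Hence
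$$\tilde F-f^*=M(F-f^*)+(\tilde G-G)+(1-M)(G-f^*).$$
By Proposition 5.1, the last two terms have mean square $O(\varepsilon)$. Also,
$$\mathbb E\|(M-Q)I\xi\|^2\lesssim\varepsilon\,\mathbb E\|I\xi\|^2+\frac1n\sum_\ell\frac{N_\ell}{(1+\sqrt\varepsilon\,\ell)^{2p}}\lesssim\varepsilon+\frac1{n\varepsilon^{p/2}}.$$
The left side is also $O(1)$, and $\|(M-Q)e\|\lesssim\|e\|$. This proves (3). Since $q_\pm\asymp\eta$, the upper bound in (4) follows.

For the lower bound, $\tilde F-\tilde G$ is a function of $G$ and the data. Proposition 5.1 therefore gives $R(\tilde F)\ge\varepsilon$, which suffices when $\varepsilon$ exceeds a small constant.

For smaller $\varepsilon$, the noise is centered and independent, so $R(\tilde F)\ge\mathbb E\|MI\xi\|^2$. Every harmonic with $1+\ell\le c\min(n^{1/p},\varepsilon^{-1/2})$ has $\mu_\ell\ge1/2$ and contributes $\gtrsim1/n$. Summing gives $R(\tilde F)\gtrsim\Psi$. Finally, by (3),
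$$\eta^2\lesssim q_-^2R(F)\le\mathbb E\|Q(F-f^*)\|^2\lesssim R(\tilde F)+\Psi\lesssim R(\tilde F).\qquad\square$$

## 6 DISCUSSION AND FUTURE WORK

Pruning can improve generalization without feature learning, provided it comes after training. In the wide limit, random and magnitude pruning give the same predictor in law when they remove the same squared weight mass.

The analysis has limitations. The width tends to infinity before the sample size does, and we give no rate in the width. The risk bound assumes uniform inputs on a sphere of fixed dimension. The optimal $\varepsilon$ tends to zero, so the benefit concerns light pruning. We report no experiments. Finite-width bounds and general input densities are natural next steps.

## References

- Allen-Zhu, Li, Song (2019). A convergence theory for deep learning via over-parameterization. ICML.
- Barzilai, Shamir (2024). Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
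- Baxter, Hubbert (2001). Radial basis functions for the sphere. In *Recent Progress in Multivariate Approximation*.
- Bietti, Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. ICLR.
- Bu, Gao, Zou, Veeravalli (2019). Information-theoretic understanding of population risk improvement with model compression. arXiv:1901.09421.
- Chang, Li, Oymak, Thrampoulidis (2021). Provable benefits of overparameterization in model compression. AAAI.
- Cho, Saul (2009). Kernel methods for deep learning. NeurIPS.
- El Cheairi, Gamarnik, Mazumder (2025). Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288.
- Fefferman, de la Llave (1986). Relativistic stability of matter I. *Rev. Mat. Iberoam.*
- Girardin et al. (2026). How width and data shape generalization scaling laws in quadratic neural networks. arXiv:2606.28242.
- Haas, Holzmüller, von Luxburg, Steinwart (2023). Mind the spikes. NeurIPS.
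- Hajłasz (1999). Pointwise Hardy inequalities. *Proc. AMS*.
- Han, Pool, Tran, Dally (2015). Learning both weights and connections for efficient neural networks. NeurIPS.
- Hooker et al. (2019). What do compressed deep neural networks forget? arXiv:1911.05248.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel. NeurIPS.
- Jin et al. (2022). Pruning's effect on generalization through the lens of training and regularization. arXiv:2210.13738.
- Kohler, Molinero Römer, Krzyżak (2026). Learning of deep neural network regression estimates using gradient descent with pruning. arXiv:2608.25743.
- Koyuncu (2026). Theoretical guarantees for one-shot magnitude pruning and compute-adaptive early exit. arXiv:2609.12337.
- Krieg (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*
- LeCun, Denker, Solla (1990). Optimal brain damage. NeurIPS.
- Lee et al. (2019). Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS.
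- Mallinar et al. (2022). Benign, tempered, or catastrophic. arXiv:2207.06569.
- Pham et al. (2025). The graphon limit hypothesis. arXiv:2510.17515.
- Rakhlin, Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT.
- Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Yang, Liang, Guo, Wu, Wang (2023). Theoretical characterization of how neural network pruning affects its generalization. arXiv:2301.00335.
- Yang, Wang (2023). On the neural tangent kernel analysis of randomly pruned neural networks. AISTATS. arXiv:2203.14328.

# Supplementary Materials

## A ASYMPTOTIC ANALYSIS (Proof of Lemma 4.1 and Proposition 4.2)

In this appendix the data and the pruning rule are fixed, and constants may depend on them. We write $U\prec V$ if $\mathbb P(U>d^\delta V)\to0$ for every $\delta>0$. For an indexed family, the bound holds for all indices simultaneously. A tilde marks quantities of the network $\psi(\theta_0)$.

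### A.1 The Two Networks at Initialization

In both networks, each layer has i.i.d. centered sub-Gaussian weights. So a row $w$ satisfies $\mathbb E|\langle w,v\rangle|^k\le C_k\|v\|^k$. For $v$ independent of $W$ and any 0/1 diagonal matrix $D$, even one depending on $W$, it follows that
$$\mathbb E\|d^{-1/2}DWv\|^k\le C_k\,\mathbb E\|v\|^k\qquad(k\ge2).$$
Both $f_i^{(h)}$ and $\sqrt d\,u_i^{(h)}$ arise by applying such maps to a unit vector and pairing the result with an independent row. Their moments are therefore bounded in $d$. With the standard operator norm bound, in both networks,
$$\|g^{(h)}\|_\infty,\ \|u^{(h)}\|_\infty\prec d^{-1/2}\quad(1\le h\le L),\qquad\|W^{(h)}\|_{\rm op}\prec\sqrt d.\tag{5}$$

*Proof of Lemma 4.1.* Let $V$ be an independent copy of $\theta_0$ with its first layer multiplied by $\sqrt\eta$. Define tangents by $s^{(1)}=\tilde s^{(1)}=V^{(1)}x$ and
$$s^{(h+1)}=V^{(h+1)}g^{(h)}+\sqrt{2/d}\;W^{(h+1)}D^{(h)}s^{(h)},$$
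$$\tilde s^{(h+1)}=\rho V^{(h+1)}\tilde g^{(h)}+\sqrt{2/d}\;\psi(W^{(h+1)})\tilde D^{(h)}\tilde s^{(h)}.$$
Their coordinates also have bounded moments, and $\tilde H(x,x')=\mathbb E_V[\tilde s^{(L+1)}(x)s^{(L+1)}(x')]$.

Take two independent copies of $V$. Let $Z_i^{(h)}$ list the $i$-th coordinates of all preactivations and tangents, for both networks and finitely many inputs. Given the earlier layers, these vectors are i.i.d. We claim that their conditional law converges weakly, in probability, to a centered Gaussian law. Under this law the preactivations have variance one, and three groups are independent: the preactivations, and the tangents for each copy of $V$.

For $h=1$ this is exact. Suppose it holds at layer $h$. Then $Z_i^{(h+1)}$ is a sum over $j$ of conditionally independent centered vectors. They are linear in the new weights, with coefficients $\sqrt{2/d}\,\sigma(f_j)$ and $\sqrt{2/d}\,\mathbb I\{f_j>0\}s_j$. These coefficients are $\prec d^{-1/2}$, so Lyapunov's condition holds.

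The conditional covariances are averages over $j$ of functions of $Z_j^{(h)}$. These functions have quadratic growth and are almost surely continuous under the limit law. By Chebyshev's inequality and the moment bounds, the averages converge in probability to the Gaussian expectations. Covariances between different groups vanish in the limit, since each contains a centered tangent independent of the other factors. This proves the claim, and also $\|g^{(h)}\|,\|\tilde g^{(h)}\|\to1$.

By (1), the limiting covariance of $\tilde f_i^{(h)}(x)$ and $f_i^{(h)}(x')$ is $z_h$. That of the tangents satisfies
$$T_1=\eta z_1,\qquad T_{h+1}=z_{h+1}+\rho\kappa_0(z_h)T_h,$$
so $T_{L+1}=\Theta_\rho$. Preactivations within one network, and the dense tangents, follow the same recursions with $\rho=1$.

Thus $\mathbb E\tilde H\to\Theta_\rho$. Writing $\mathbb E\tilde H^2$ with the two copies of $V$ gives $\mathbb E\tilde H^2\to\Theta_\rho^2$. The same argument applies to $H$. $\square$

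### A.2 Perturbing the Weights

For a matrix $E$ with $d$ columns, let $\|E\|_*^2=d^{-1}\sum_i(\sum_j|E_{ij}|)^2$. Then $\|Ev\|\le\sqrt d\,\|E\|_*\|v\|_\infty$.

**Lemma A.1.** *Fix an input. Let $\theta$ be $\theta_0$ or $\psi(\theta_0)$, and let primes refer to $\theta'=\theta+E$, where $E$ may depend on $\theta$.*

*(a) If $0<a\le1/2$ and $\max_h\|E^{(h)}\|_{\rm op}\prec d^{1/2-a}$, then $\|g'-g\|\prec d^{-a}$ and $\|b'-b\|\prec d^{-a/3}$ in every layer.*

*(b) If $\|E^{(1)}\|_F\prec1$ and $\|E^{(h)}\|_*\prec1$ for $h\ge2$, then $\|g'-g\|\prec d^{-1/2}$ in every layer, and*
$$\Big|f(\theta')-f(\theta)-\sum_h\langle b^{(h)},E^{(h)}g'^{(h-1)}\rangle\Big|\prec d^{-1/6}.$$

*Proof.* Write $\delta$ for a difference between the two networks. We have $\delta f^{(h)}=W^{(h)}\delta g^{(h-1)}+E^{(h)}g'^{(h-1)}$. Induction and (5) give $\|\delta f^{(h)}\|\prec d^{1/2-a}$ and $\|\delta g^{(h)}\|\prec d^{-a}$. In case (b) this holds with $a=1/2$, because the induction hypothesis gives $\|g'^{(h-1)}\|_\infty\prec d^{-1/2}$ for $h\ge2$.

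Let $r=d^{-2a/3}$. For $h\ge2$, the Berry–Esseen theorem bounds $\mathbb P(|f_i^{(h)}|\le r\mid g^{(h-1)})$ by $C(r+\|g^{(h-1)}\|_\infty)/\|g^{(h-1)}\|$. The first layer is exactly Gaussian. So the set $S=\{i:|f_i|\le|\delta f_i|\}$, which contains every changed gate, satisfies
$$|S|\le\#\{i:|f_i|\le r\}+\|\delta f\|^2/r^2\prec d^{1-2a/3}.$$
Hence $\|(D'-D)u\|\le|S|^{1/2}\|u\|_\infty\prec d^{-a/3}$, and backward induction proves (a).

For (b), write $\sigma(f')-\sigma(f)=D\,\delta f+e$, where $|e_i|\le|\delta f_i|\,\mathbb I\{i\in S\}$. Then
$$\langle b^{(h+1)},\delta f^{(h+1)}\rangle=\langle b^{(h)},\delta f^{(h)}\rangle+\langle b^{(h+1)},E^{(h+1)}g'^{(h)}\rangle+\langle u^{(h)},e^{(h)}\rangle.$$
The last term is at most $\|u\|_\infty|S|^{1/2}\|\delta f\|\prec d^{-1/6}$ in absolute value. Sum over $h$. $\square$

### A.3 Gradient Descent

On the ball $\|\theta-\theta_0\|\le\log d$, Lemma A.1(a) shows that the backpropagated gradients at the training points stay within $\prec d^{-1/6}$ of their initial values. They equal the true gradients almost everywhere. Thus $f(\cdot,x_a)$ minus its linearization at $\theta_0$ has Lipschitz constant $\prec d^{-1/6}$ on the ball. While the iterates stay there,
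$$\|r_{k+1}-(1-\zeta H(X,X))r_k\|\prec d^{-1/6}\|r_k\|.$$

By Lemma 4.1, $\|r_0\|=O_{\mathbb P}(1)$ and $H(X,X)\to\Theta(X,X)$. This matrix is positive definite, since all $\lambda_\ell>0$ (Appendix B), and its norm is at most $n(L+1)$. By induction, with probability tending to one, the residuals decay at a fixed geometric rate and the path has length $O_{\mathbb P}(1)$. So the iterates stay in the ball and converge. Summing the recursion gives
$$\sum_k\|r_k\|\prec1,\qquad\Big\|\zeta\sum_kr_k-\beta\Big\|\prec d^{-1/6}.\tag{6}$$
With $b_{k,a},g_{k,a}$ the vectors at step $k$ and input $x_a$, the total update is
$$\Delta^{(h)}=\zeta\eta_h\sum_{k,a}r_{k,a}\,b^{(h)}_{k,a}\,(g^{(h-1)}_{k,a})^\top.\tag{7}$$

### A.4 Pruning the Trained Weights

Let $E=\psi(\theta_\infty)-\psi(\theta_0)$. By (6) and (7), $E^{(1)}=\eta\sum_a\beta_a\nabla_1f(\theta_0,x_a)+o_{\mathbb P}(1)$ in Frobenius norm.

Now fix $h\ge2$ and drop the layer index. The initial matrix $W$ has $N=d^2$ entries, or $N=d$ for the output layer. By (5), all products $|b_ig_j|$ at initialization are $\prec N^{-1/2}$.

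Both rules have the form $\psi(W_{ij})=m_{ij}W_{ij}\mathbb I\{|W_{ij}|>t\}$, with bounded i.i.d. $m_{ij}$. Random pruning has $t=0$, and magnitude pruning has $m_{ij}=1/\rho$. With $\operatorname{gap}(w)=\big||w|-t\big|$,
$$|\psi(w+\delta)-\psi(w)|\lesssim|\delta|+\mathbb I\{\operatorname{gap}(w)\le|\delta|\}.\tag{8}$$
Chernoff's bound at dyadic values of $r$ shows that in every row and column, for all $r\ge0$,
$$\#\{\text{entries with }\operatorname{gap}(W_{ij})\le r\}\prec1+rd.\tag{9}$$

**Step 1: A resampled copy.** Let $\gamma=d^{-1/4}$ and $c=1/24$. In every layer write $W=A+\gamma Z$ and set $W^\circ=A+\gamma Z^\circ$. Here $A,Z,Z^\circ$ are independent Gaussian matrices with entry variances $1-\gamma^2,1,1$. A circle marks quantities computed from $W^\circ$ and the same $m$. They also satisfy (5).

The matrices $W-W^\circ$ and $\psi(W)-\psi(W^\circ)$ have i.i.d. symmetric sub-Gaussian entries of variance $O(\gamma)$. By the matrix Bernstein inequality, their norms are $\prec d^{3/8}$. Lemma A.1(a) with $a=1/8$ then gives $\|g-g^\circ\|,\|b-b^\circ\|\prec d^{-c}$ in both networks.

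Conditionally on the earlier layers, Rosenthal's inequality bounds each difference of preactivations, including the output, by $\prec\|g-g^\circ\|+\sqrt\gamma+d^{-1/2}$. Consequently
$$\|g-g^\circ\|_\infty,\ \|\tilde g-\tilde g^\circ\|_\infty\prec d^{-1/2-c},\qquad\|\beta-\beta^\circ\|\prec d^{-c}.\tag{10}$$

Put $\Delta^\circ=\sum_a\beta_a^\circ b_a^\circ(g_a^\circ)^\top$, so that $|\Delta_{ij}^\circ|\prec N^{-1/2}$. Let $\mathcal G$ be generated by $A,Z^\circ,m$ in all layers. Given $\mathcal G$, the circled quantities are fixed, and the $W_{ij}$ are independent $\mathcal N(A_{ij},\gamma^2)$.

Set $\omega_{ij}=1+\gamma^{-1}e^{-\operatorname{gap}(A_{ij})/\gamma}$. Then $\mathbb E\omega_{ij}=O(1)$, so $\sum\omega_{ij}\prec N$. For $\mathcal G$-measurable $|\delta|,r\le\gamma$, the Gaussian density gives
$$\mathbb P(\operatorname{gap}(W_{ij}+\delta)\le r\mid\mathcal G)\lesssim r\,\omega_{ij}.\tag{11}$$
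We work on the event $\max|\Delta^\circ_{ij}|\le\gamma$, whose probability tends to one.

**Step 2: Linearizing.** Define
$$\pi_i=\sum_{k,a}|r_{k,a}|\,|(b_{k,a}-b_a^\circ)_i|,\qquad v_j=\sum_{k,a}|r_{k,a}|\,|(g_{k,a}-g_{0,a})_j|.$$
Then $\|\pi\|\prec d^{-c}$ and $\|v\|\prec d^{-1/2}$, and $\pi=0$ in the output layer. Since $\|g_{k,a}\|_\infty\prec d^{-1/2}$, (6), (7) and (10) give
$$|\Delta_{ij}-\Delta_{ij}^\circ|\prec d^{-1/2}\pi_i+N^{-1/2}(\sqrt d\,v_j+d^{-c}).\tag{12}$$
In particular $|\Delta_{ij}|\prec N^{-1/2}+d^{-1/2}\pi_i$. By (8) and (9), row $i$ of $E$ has $\ell^1$ norm $\prec dN^{-1/2}+\sqrt d\,\pi_i$. Hence $\|E\|_*\prec1$, and Lemma A.1(b) applies at $\psi(\theta_0)$. It remains to prove
$$\langle\tilde b,E\tilde g'\rangle=\rho\sum_a\beta_a\langle\tilde b,b_a\rangle\langle\tilde g,g_a\rangle+o_{\mathbb P}(1).\tag{13}$$

**Step 3: Replacing the update.** Let $E^\circ=\psi(W+\Delta^\circ)-\psi(W)$. Call row $i$ bad if $\sqrt d\,\pi_i>d^{-c/2}$, and column $j$ bad if $\sqrt d\,v_j>d^{-c/2}$. There are $\prec d^{1-c}$ bad rows, none in the output layer, and $\prec d^c$ bad columns. We bound $\sum|E_{ij}-E_{ij}^\circ|$ in three parts.

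- By (8) and (9), a bad row contributes $\prec1+\sqrt d\,\pi_i$. The total is $\prec d^{1-c}$.
- In the other rows $|\Delta_{ij}|\prec N^{-1/2}$, so a bad column contributes $\prec1$ there. The total is $\prec d^c$.
- On the remaining entries, (12) gives $|\Delta_{ij}-\Delta^\circ_{ij}|\le N^{-1/2}d^{-c/3}$ with probability tending to one. By (8) at $w=W_{ij}+\Delta^\circ_{ij}$, and (11) summed over all entries, they contribute $\prec\sqrt N\,d^{-c/3}$.

Since $|\tilde b_i\tilde g_j'|\prec N^{-1/2}$, replacing $E$ by $E^\circ$ in (13) costs $o_{\mathbb P}(1)$.

**Step 4: Replacing the vectors.** In a square layer, all rows and columns of $E^\circ$ have $\ell^1$ norm $\prec1$, so $\|E^\circ\|_{\rm op}\prec1$. We may therefore replace $\tilde b,\tilde g'$ by $\tilde b^\circ,\tilde g^\circ$.

In the output layer, $\tilde b=1$, $\|E^\circ\|_1\prec\sqrt d$ and $\|E^\circ\|\prec d^{1/4}$. The same replacement costs at most $\|E^\circ\|\|\tilde g'-\tilde g\|+\|E^\circ\|_1\|\tilde g-\tilde g^\circ\|_\infty\prec d^{-c}$.

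**Step 5: Averaging.** Given $\mathcal G$, the sum $\sum\tilde b_i^\circ\tilde g_j^\circ E_{ij}^\circ$ has independent terms. By (8) and (11), its conditional variance is $\prec N^{-1}\sum|\Delta_{ij}^\circ|\omega_{ij}\prec N^{-1/2}$.

Let $\phi_\gamma$ be the $\mathcal N(0,\gamma^2)$ density. The derivative at $\delta=0$ of $\delta\mapsto\mathbb E[\psi(W_{ij}+\delta)\mid\mathcal G]$ is
$$\chi_{ij}=m_{ij}\big[\mathbb P(|W_{ij}|>t\mid A_{ij})+t\phi_\gamma(A_{ij}-t)+t\phi_\gamma(A_{ij}+t)\big].$$
The second derivative is $O(\omega_{ij}/\gamma)$ for $|\delta|\le\gamma$. Up to an error $\prec N^{-1/2}/\gamma\le d^{-1/4}$, the conditional mean of the sum is therefore
$$\sum_a\beta_a^\circ\,(\tilde b^\circ\odot b_a^\circ)^\top\chi\,(\tilde g^\circ\odot g_a^\circ),$$
where $\odot$ is the entrywise product.

The $\chi_{ij}$ are i.i.d. and $O(1/\gamma)$. Their mean is $\mathbb Em\cdot[\mathbb P(|w|>t)+2t\phi_1(t)]=\mathbb E[w\psi(w)]=\rho$. In a square layer, $\|\chi-\mathbb E\chi\|_{\rm op}\prec d^{3/4}$, while both entrywise products have norm $\prec d^{-1/2}$. In the output layer, $\chi$ is independent of $\tilde g^\circ\odot g_a^\circ$, and Chebyshev's inequality applies. In both cases, replacing every $\chi_{ij}$ by $\rho$ costs $\prec d^{-1/4}$.

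Removing the circles by Step 1 gives (13), and hence Proposition 4.2. $\square$

## B SPECTRAL ANALYSIS (Proof of Proposition 5.1)

Fix $J=p+2$. For a function of the angle that is smooth on the sphere, integration by parts gives
$$|\hat u(\ell)|\le\min\{\|u\|_{L^1},\ \ell^{-2J}\|\Delta_{\mathbb S}^Ju\|_{L^1}\},\qquad\Delta_{\mathbb S}u=u''+(p-1)\cot\vartheta\,u'.\tag{14}$$

**Lemma B.1.** *Let $a\in\{0,1,2\}$, and let $u$ be continuous on $[0,\pi]$ and smooth inside. Suppose $|u^{(j)}|\le(\sin\vartheta)^{a-j}$ for $1\le j\le2J$, and $|u|\le1$ if $a=0$. Then $|\hat u(\ell)|\lesssim\ell^{-p-a}$ for $\ell\ge1$.*

*Proof.* If $a\ge1$, subtract a constant and a bounded multiple of $\cos\vartheta$ so that $u$ vanishes at both ends. The hypothesis then holds for $j=0$ too, up to a constant. Split $u$ smoothly into pieces supported where $\sin\vartheta\asymp r$, for dyadic $r\le1$. By (14), each piece contributes $\lesssim r^{p+a}\min\{1,(\ell r)^{-2J}\}$. Sum over $r$. $\square$

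Let $D(\vartheta)=2\sin(\vartheta/2)$ be the chordal distance. For $\ell\ge1$, $-\hat D(\ell)$ equals $\Gamma(\ell-\frac12)/\Gamma(\ell+p+\frac12)$ times a positive constant depending on $p$ (see Baxter and Hubbert, 2001). Thus $e_\ell:=-\hat D(\ell)/\pi\asymp\ell^{-p-1}$.

**The singularity.** Write $\rho=\cos\tau$, so that $0\le\tau\le\pi/4$ and $\tau\asymp\sqrt\varepsilon$. Define
$$\Phi(\vartheta,\tau)=\Theta_\rho-(L+\eta)+\frac1\pi\sum_{h=1}^L(\eta+h-1)\sqrt{D^2+(h-1)\tau^2}.$$
Let $z_h=\cos\vartheta_h$. By (2), $\Theta_\rho$ is an entire function of $(\tau,\vartheta_1,\dots,\vartheta_L)$, with first-order part $L+\eta-\pi^{-1}\sum_h(\eta+h-1)\vartheta_h$. Away from $(\vartheta,\tau)=(0,0)$, we have $z_h\in[0,1)$ for $h\ge2$. So $\Phi$ is smooth on $[0,\pi]\times[0,\pi/4]$ minus the origin.

Near the origin put $(\vartheta,\tau)=r(\cos\omega,\sin\omega)$. We claim that $\vartheta_h/r$ is smooth in $(r,\omega)$, with value $(\cos^2\omega+(h-1)\sin^2\omega)^{1/2}$ at $r=0$. This is clear for $h=1$. If it holds for $h$, then
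$$r^{-2}(1-z_{h+1})=r^{-2}\big(1-\cos\tau\,\kappa_1(\cos\vartheta_h)\big)$$
is smooth and equals $(\cos^2\omega+h\sin^2\omega)/2>0$ at $r=0$. Since $\arccos(1-z)/\sqrt{2z}$ is analytic at zero with value one, the claim follows.

The function $\sqrt{D^2+(h-1)\tau^2}/r$ is also smooth, with the same value at $r=0$. Hence $\Phi/r^2$ is smooth in $(r,\omega)$. Each derivative in $\vartheta$ or $\tau$ costs one power of $r$, so $|\partial_\vartheta^j\partial_\tau\Phi|\lesssim r^{1-j}$ on the whole rectangle.

Integrating in $\tau$, the difference $\Phi(\cdot,\tau)-\Phi(\cdot,0)$ is $O(\tau)$, and its $j$-th derivative is $O(\tau(\sin\vartheta)^{1-j})$ for $j\ge1$. With $U_s=\sqrt{D^2+s^2}-D$, Lemma B.1 gives, for all $\ell\ge0$,
$$\hat\Theta_\rho(\ell)=\lambda_\ell-\frac1\pi\sum_{h=2}^L(\eta+h-1)\,\hat U_{\sqrt{h-1}\,\tau}(\ell)+O\big(\tau(1+\ell)^{-p-1}\big).\tag{15}$$

**The dense kernel.** Let $a_0=\eta L+L(L-1)/2$. By the above, $\Theta$ is smooth in $\vartheta\in[0,\pi]$ and $\Theta'(0)=-a_0/\pi$. Near $\pi$ we have $\kappa_1(\cos\vartheta)=O((\pi-\vartheta)^3)$. So only the term $k=1$ of (2) contributes to the derivative there, and $\Theta'(\pi)=\eta B/\pi$.

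Thus $\Theta+\frac{a_0}\pi D(\vartheta)+\frac{\eta B}\pi D(\pi-\vartheta)$ has zero derivative at both ends. Lemma B.1 with $a=2$ yields
$$\lambda_\ell=(a_0+(-1)^\ell\eta B)\,e_\ell+O(\ell^{-p-2}),\qquad a_0-\eta B\ge1.\tag{16}$$

Both $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients. A monomial $z^k$ has nonnegative eigenvalues, and they are positive for $\ell\le k$ of the same parity as $k$. Since $L\ge2$, the summand $\Sigma$ of $\Theta$ has infinitely many positive coefficients of each parity. So $\lambda_\ell\ge\hat\Sigma(\ell)>0$, and (16) gives $\lambda_\ell\asymp(1+\ell)^{-p-1}$ uniformly in $\eta$. The Taylor coefficients of $\Theta_\rho$ are nonnegative and nondecreasing in $\rho$, so $0\le\mu_\ell\le1$.

**Low frequencies.** We have $U_s=s\,k(D/s)$ with $k(z)=\sqrt{z^2+1}-z$, and every $z^jk^{(j)}(z)$ is bounded. Hence $|U_s^{(j)}|\lesssim s\vartheta^{-j}$, and Lemma B.1 gives $|\hat U_s(\ell)|\lesssim s(1+\ell)^{-p}$. By (15), $1-\mu_\ell\lesssim\tau(1+\ell)$.

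**High frequencies.** The $j$-th derivatives of $x'\mapsto\sqrt{\|x-x'\|^2+s^2}$ are $O((D+s)^{1-j})$. By (14), $\hat U_s(\ell)=\pi e_\ell+O(\ell^{-2J}s^{p+1-2J})$. For $\tau\ell\ge1$, (15) and (16) then give
$$\hat\Theta_\rho(\ell)=\eta(1+(-1)^\ell B)\,e_\ell+O\big((\tau+(\tau\ell)^{-p})\ell^{-p-1}\big).$$
Dividing by (16) proves the bound on $|\mu_\ell-q_\ell|$. For $\tau\ell<1$ that bound is trivial.

**The initial fields.** The function $\kappa_1$ is 1-Lipschitz with $\kappa_1(1)=1$. Hence $1-\Sigma_\rho\le1-z_1+L(1-\rho)$. At $z_1=1$ this gives $\mathbb E\|\tilde G-G\|^2\le2L\varepsilon$. At $\rho=1$, divide by $1-z_1$ and apply Fatou's lemma to get $\sum N_\ell\hat\Sigma(\ell)P_\ell'(1)\le1$. Since $P_\ell'(1)=\ell(\ell+p-1)/p$, we obtain $\mathbb E\|G\|_{H^1}^2\lesssim1$.

Comparing Taylor coefficients gives $0\le\hat\Sigma_\rho(\ell)\le\rho\hat\Sigma(\ell)$. The pairs of harmonic coefficients of $(G,\tilde G)$ are thus independent Gaussian pairs with correlation in $[0,\rho]$. Their conditional variances sum to at least $(1-\rho^2)\sum N_\ell\hat\Sigma(\ell)=\varepsilon$. $\square$

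## C INTERPOLATION ANALYSIS (Proof of Proposition 5.2)

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$. Its norm is equivalent to that of $H^s$ with $s=(p+1)/2$. The energy of a signed measure $\nu$ is
$$\mathcal E(\nu)=\|\Theta\nu\|_{\mathcal H}^2=\sum_\ell\lambda_\ell\|\Pi_\ell\nu\|^2,\qquad\Theta\nu=\int\Theta(\cdot,x)\,d\nu(x).$$
Let $\nu_w$ place mass $w_i$ at $x_i$. For $\varphi\in L^2$, the weights $w(\varphi)=\Theta(X,X)^{-1}(\Theta\varphi)(X)$ satisfy $\langle Iv,\varphi\rangle=\sum w_iv_i$. They minimize $\mathcal E(\nu_w-\varphi)$, because $I$ is an orthogonal projection in $\mathcal H$. The minimum is
$$\mathcal E_X(\varphi)=\|\Theta\varphi-I\Theta\varphi\|_{\mathcal H}^2=\langle\varphi,\Theta\varphi-I\Theta\varphi\rangle.\tag{17}$$

Put $r_n=n^{-1/p}$. Let $\delta_i$ be the distance from $x_i$ to its nearest neighbor, and let $h_X$ be the covering radius of $X$. Then $\delta_i\le2h_X$. By rotation invariance, $(\delta_1,h_X)$ is independent of $x_1$. The probability that a cap is empty, together with a union bound over a net, gives
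$$\mathbb E\delta_1^k\lesssim r_n^k\quad(k>-p),\qquad\mathbb Eh_X^k\lesssim(\log n/n)^{k/p}\quad(k>0).\tag{18}$$

The first lemma adapts the multilevel argument of Krieg (2019).

**Lemma C.1.** *$\mathbb E\,\mathcal E_X(\varphi)\lesssim r_n^{p+1}\|\varphi\|^2$.*

*Proof.* Let $A_n$ be the supremum of the left side over unit $\varphi$. It is finite and nonincreasing. Take $2k$ points, $k\ge16$. Let $\nu$ be $\varphi$ minus the masses $\varphi(x_i)/k$ at the first $k$ points. The addition formula gives $\mathbb E\|\Pi_\ell\nu\|^2\le N_\ell/k$.

Split $\nu$ at the largest degree $m$ with $\sum_{\ell\le m}N_\ell\le k/16$. The high part has mean energy at most $k^{-1}\sum_{\ell>m}N_\ell\lambda_\ell\lesssim k^{-1-1/p}$. The low part is a function with mean squared norm at most $1/16$, which we approximate using the other $k$ points. Hence $A_{2k}\le Ck^{-1-1/p}+A_k/8$. Since $2^{1+1/p}\le4$, iterating over powers of two proves the claim. $\square$

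The second lemma decomposes the energy over scales, as Fefferman and de la Llave (1986) did for the Coulomb energy. Its case $\varphi=0$ is dual to the nearest-neighbor bump estimate of Rakhlin and Zhai (2019).

**Lemma C.2.** *For all $w$ and $\varphi$,*
$$\sum_i\delta_iw_i^2\lesssim\mathcal E(\nu_w-\varphi)+\sum_i\delta_i^{p+1}\int_{B(x_i,\delta_i/2)}\varphi^2.$$

*Proof.* Let $\chi$ be a smooth cutoff equal to one on $[0,1]$ and zero beyond $2$. Put $\chi_r(\vartheta)=\chi(\vartheta/r)$ for $r\le1$. By (14), $|\hat\chi_r(\ell)|\lesssim r^p(1+\ell r)^{-2J}$, so $\int_0^1r^{-p}\hat\chi_r(\ell)^2dr\lesssim\lambda_\ell$. Therefore
$$\int_0^1r^{-p}\|\chi_r*(\nu_w-\varphi)\|^2\,dr\lesssim\mathcal E(\nu_w-\varphi).$$
The balls $B(x_i,r)$ with $r<\delta_i/6$ are disjoint. On such a ball, $\chi_r*\nu_w=w_i$ and $|\chi_r*\varphi|^2\lesssim r^p\int_{B(x_i,\delta_i/2)}\varphi^2$. Restrict the integral to these balls and use $(a-b)^2\ge a^2/2-b^2$. $\square$

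Taking $\varphi=0$ gives
$$\Theta(X,X)\succeq c\operatorname{diag}(\delta_i),\qquad\|Iv\|_{\mathcal H}^2\lesssim\sum_iv_i^2/\delta_i.\tag{19}$$

The third lemma uses the maximal function approach to Hardy inequalities (Hajłasz, 1999).

**Lemma C.3.** *Let $e\in\mathcal H$ vanish on a nonempty finite set, and let $\delta(x)$ be the distance to that set. For every $t>0$,*
$$\int\frac{e^2}{\delta^2}\lesssim\frac1t\int\frac{e^2}\delta+t^{p-1}\|e\|_{\mathcal H}^2<\infty.$$

*Proof.* Since $\Theta$ is Lipschitz in the angle, $e^2\lesssim\delta\|e\|_{\mathcal H}^2$. This gives finiteness and reduces the claim to small $t$. On $\{\delta>t\}$ the first term suffices.

Let $v$ be an $H^s$ function on the unit ball of $\mathbb R^p$, extended to $\mathbb R^p$. Sobolev embedding gives $\nabla v\in L^{2p}$. With $q=3p/2$ and $\mathcal M$ the maximal operator, Morrey's inequality gives
$$|v(x)-v(z)|\lesssim|x-z|\,(\mathcal M|\nabla v|^q(x))^{1/q}.$$
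Since $\mathcal M$ is bounded on $L^{4/3}$, rescaling to a ball $\mathcal B$ of radius $\asymp t$ yields
$$\int_{\mathcal B}\sup_{z\in\mathcal B}\frac{|v(x)-v(z)|^2}{|x-z|^2}\,dx\lesssim t^{-2}\int_{\mathcal B}v^2+t^{p-1}|v|_{s,\mathcal B}^2.$$
Here $|\cdot|_{s,\mathcal B}$ is the top-order Sobolev–Slobodeckij seminorm.

Work in a stereographic chart for each of two hemispheres. Cover $\{\delta\le t\}$ by balls of radius $t$ centered at a maximal $t$-separated subset. Enlarge each ball by a fixed factor, so that it contains the nearest zero of every point it was chosen to cover. The enlarged balls have bounded overlap, and $\delta\lesssim t$ on them.

Apply the last display to $e$ on each ball and sum. The first terms total $\lesssim t^{-1}\int e^2/\delta$, and the squared seminorms total $\lesssim\|e\|_{\mathcal H}^2$. $\square$

*Proof of Proposition 5.2.*

**Part 1.** With $w=w(\varphi)$, we have $\mathbb E\langle I\xi,\varphi\rangle^2=\sigma_\xi^2\,n\,\mathbb Ew_1^2$. Let $X'=X\setminus\{x_1\}$ and $\delta=\operatorname{dist}(\cdot,X')$. Let $e$ be the error of interpolating $\Theta\varphi$ on $X'$. Block inversion gives
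$$w_1=\frac{e(x_1)}{S},\qquad S=\frac1{(\Theta(X,X)^{-1})_{11}}.$$
By (19), $S\gtrsim\delta_1$. Also, $S$ is the squared $\mathcal H$-distance from $\Theta(\cdot,x_1)$ to the span of the other $\Theta(\cdot,x_i)$, so $S\lesssim\delta_1$. Since $x_1$ is independent of $X'$,
$$\mathbb Ew_1^2\asymp\mathbb E\int\frac{e^2}{\delta^2},\qquad\mathbb E[\delta_1w_1^2]\asymp\mathbb E\int\frac{e^2}\delta.$$
Lemmas C.1 and C.2 with (18) give $n\,\mathbb E[\delta_1w_1^2]\lesssim r_n^{p+1}+n\,\mathbb E\delta_1^{2p+1}\lesssim r_n^{p+1}$. Lemma C.1 also gives $\mathbb E\|e\|_{\mathcal H}^2\lesssim r_n^{p+1}$. Lemma C.3 with $t=r_n$ now yields $\mathbb Ew_1^2\lesssim r_n^p/n+r_n^{2p}=2n^{-2}$.

**Part 2.** For $\varphi=Y$, (17) reads $\mathcal E_X(Y)=\lambda_\ell(1-\sum w_iY(x_i))$. By Lemma C.1, $\mathbb E\sum w_iY(x_i)\ge1/2$ when $1+\ell\le c/r_n$. Since $\mathbb E\sum Y(x_i)^2=n$, Cauchy–Schwarz gives $\mathbb E\sum w_i^2\ge1/(4n)$.

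**Part 3.** By Parts 1 and 2, the degrees up to $1/r_n$ contribute $\asymp1$. By (18) and (19), the others contribute
$$\lesssim r_n^{p+1}\,\mathbb E\|I\xi\|_{\mathcal H}^2\lesssim r_n^{p+1}\,n\,\mathbb E\delta_1^{-1}\lesssim1.$$

**Part 4.** Let $e$ vanish on $X$. In Lemma C.3, take $t$ to be a large multiple of $h_X$ and absorb the first term on the right. This gives $\|e\|^2\lesssim h_X^{p+1}\|e\|_{\mathcal H}^2$. Hence
$$\mathbb E\|f-If\|^2\lesssim r_n^{p+1}(\log n)^2\|f\|_{\mathcal H}^2.\tag{20}$$
By (17), the same inequality gives $\mathcal E_X(\varphi)\lesssim h_X^{p+1}\|\varphi\|^2$. The balls in Lemma C.2 are disjoint, so $\sum\delta_iw_i(\varphi)^2\lesssim h_X^{p+1}\|\varphi\|^2$. By duality, $\|Iv\|^2\lesssim h_X^{p+1}\sum v_i^2/\delta_i$. Hölder's inequality with exponents $3$ and $3/2$, and (18), then give
$$\mathbb E\|If\|^2\lesssim n\|f\|^2\,\mathbb E[h_X^{p+1}/\delta_1]\lesssim(\log n)^2\|f\|^2.\tag{21}$$
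Split $f\in H^1$ at degree $1/r_n$. The low part has squared $\mathcal H$-norm $\lesssim r_n^{1-p}\|f\|_{H^1}^2$, and the high part has squared $L^2$ norm $\lesssim r_n^2\|f\|_{H^1}^2$. Apply (20) to the first and (21) to the second. $\square$
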